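\documentclass[11pt]{article}
\usepackage[a4paper,top=28mm,bottom=28mm,inner=30mm,outer=30mm]{geometry}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\srk}{\operatorname{srk}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}{Notation}

\title{A Counting Proof of the Eigenvalue Bounds\\ for Sum-Rank-Metric Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Abiad, Khramova, and Ravagnani bounded the cardinality of a (possibly nonlinear) sum-rank-metric code by computing the spectrum of the sum-rank-metric graph and applying the Ratio-Type bound. We prove their bounds by counting the pairs of codewords on which a linear form takes equal values. The argument uses no graphs, eigenvalues, or characters. For minimum distance three it needs only a mean, a variance, and a congruence modulo the field size. It yields their closed formula, originally stated when all blocks but one have size $1\times1$, in a form that holds for every ambient space of dimension at least two. We also show that their bound on the block length of MSRD codes of minimum distance three is exactly the sphere-packing condition.
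\end{abstract}

\section{Introduction}

The \emph{sum-rank metric} measures a tuple of matrices over $\Fq$ by adding the ranks of its components. It contains the Hamming and the rank metric as special cases, and a basic problem is to determine how large a code of given minimum distance $d$ can be. The classical upper bounds of coding theory were extended to this metric by Byrne, Gluesing-Luerssen, and Ravagnani~\cite{BGR}.

Abiad, Khramova, and Ravagnani~\cite{AKR} improved on these bounds for several parameters by means of spectral graph theory. Their method gives a bound for every $d$, depending on the choice of a polynomial. Their main explicit theorem is a closed formula for $d=3$, in spaces where all blocks but one have size $1\times1$, and from it they derive a bound on the block length of MSRD codes. They remark that no elementary derivation of their bounds seems to be available. The spectral method was developed further in~\cite{APR}, and was complemented by linear and semidefinite programming bounds in~\cite{AGKP,AKPZ}.

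The proof in~\cite{AKR} factors the sum-rank-metric graph into bilinear forms graphs, and takes their spectra from the theory of distance-regular graphs with classical parameters~\cite{BCN}. It then locates the eigenvalues of the product on either side of $-1$, and applies the Ratio-Type bound of Abiad, Coutinho, and Fiol~\cite{ACF}.

In this paper we replace all of these steps by one double count (Theorem~\ref{thm:count}). It rests on two facts. First, if a vector lies outside a subspace, then the value of a random linear form at that vector is uniform and independent of its values on the subspace. Second, a function with $q$ possible values agrees on at least a fraction $1/q$ of all ordered pairs. The closed formula for $d=3$ then follows in a few lines, for arbitrary block sizes and ambient dimension at least two (Theorem~\ref{thm:explicit}), and nothing equivalent to the spectrum has to be computed. One further count recovers the bound of~\cite{AKR} for every $d$ and every admissible polynomial. All proofs are self-contained.

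The ingredients have predecessors in the Hamming metric. The closest in method is the work of Simonis and de Vroedt~\cite{SdV}, who proved the Delsarte inequalities by applying Plotkin's count to sums of coordinates. Weighting by a nonnegative polynomial is Delsarte's idea~\cite{Del}, and the mean and variance below are instances of the Pless power moments~\cite{Ple}. Our quadratic polynomial is the one underlying~\cite{AKR}; for related choices in the Hamming metric see~\cite{BB} and~\cite[Theorem~3.3]{SWK}. We treat the sum-rank metric as a projective metric in the sense of Gabidulin and Simonis~\cite{GS}, as is also done in~\cite{APR}. An explicit form of the Ratio-Type bound for $d=3$ appears in~\cite[Theorem~5.1]{AKPZ} as well. Our contribution is the proof, and we claim no priority for the numerical bounds.

\paragraph{Outline.}
Section~\ref{sec:codes} fixes the notation and states the results of~\cite{AKR} to be proved. Section~\ref{sec:forms} collects what we need about linear forms, and Section~\ref{sec:count} contains the double count. In Section~\ref{sec:explicit} we deduce the bounds on the cardinality. MSRD codes are treated in Section~\ref{sec:msrd}.

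\section{Sum-Rank-Metric Codes}\label{sec:codes}

Fix a prime power $q$ and tuples of positive integers $\bfn=(n_1,\dots,n_t)$ and $\bfm=(m_1,\dots,m_t)$, where $m_1\ge\dots\ge m_t$ and $n_i\le m_i$ for each $i$.

\begin{definition}
The \textbf{sum-rank-metric space} is $V=\bigoplus_{i=1}^t\Fq^{n_i\times m_i}$, and the \textbf{sum-rank} of $X\in V$ is $\srk(X)=\sum_i\rk(X_i)$. A \textbf{code} is any non-empty subset $\mC\subseteq V$. It has \textbf{minimum distance} at least $d$ if $\srk(X-Y)\ge d$ for all distinct $X,Y\in\mC$. The maximum size of such a code is denoted by $A_q(\bfn,\bfm,d)$.
\end{definition}

Equivalently, $\srk(X)$ is the least number of elements of sum-rank one that add up to $X$. Hence $A_q(\bfn,\bfm,d)$ is the $(d-1)$-independence number $\alpha_{d-1}$ of the \textbf{sum-rank-metric graph}, which joins $X$ to $Y$ when $\srk(X-Y)=1$. This is the language of~\cite{AKR}.

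\begin{notation}
Let $\mP$ contain one representative of each class of proportional elements of sum-rank one, and let $\delta=(q-1)|\mP|$ be the number of all elements of sum-rank one.
\end{notation}

A matrix of rank one is a product $uv^\top$ of nonzero vectors, each determined up to a scalar. Since $(q^k-1)/(q-1)\equiv1\pmod q$ for $k\ge1$, we have
\begin{equation}\label{eq:P}
|\mP|=\sum_{i=1}^t\frac{q^{n_i}-1}{q-1}\cdot\frac{q^{m_i}-1}{q-1}\equiv t\pmod q.
\end{equation}

\subsection{The Known Eigenvalue Bounds}

We state three results of~\cite{AKR}, each of which is proved below. The first is the closed formula.

\begin{theorem}[see {\cite[Theorem~24]{AKR}}]\label{thm:AKR}
Let $\bfn=(n,1,\dots,1)$ and $\bfm=(m,1,\dots,1)$, with $m\ge n\ge1$ and $m\ge2$. Put $\varepsilon=(t-1)\bmod q$ and $D=(q^m-1)(q^n-1)+(q-1)^2(t-1)$. Then
\begin{equation}\label{eq:AKR}
A_q(\bfn,\bfm,3)\le
\frac{q^{mn+t-1}(q-1)\bigl(D+(q-1)(\varepsilon+1)(\varepsilon-q+1)\bigr)}
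{\bigl(D+\varepsilon(q-1)+1\bigr)\bigl(D+\varepsilon(q-1)-(q-1)^2\bigr)}.
\end{equation}
\end{theorem}

The second is the Ratio-Type bound with the spectrum of the graph substituted into it. Listed with multiplicity, that spectrum consists of the numbers
\begin{equation}\label{eq:theta}
\theta_Y=\sum_{i=1}^t\frac{q^{m_i}\bigl(q^{n_i-\rk(Y_i)}-1\bigr)-(q^{n_i}-1)}{q-1},\qquad Y\in V.
\end{equation}
For us~\eqref{eq:theta} is only a definition. Note that $\theta_0=\delta$.

\begin{theorem}[see {\cite[Propositions~11 and~15, Theorem~17]{AKR}}]\label{thm:ratio}
Let $\bfn,\bfm$ be arbitrary, let $p$ be a real polynomial of degree at most $d-1$, and let $\mu=\min_{Y\ne0}p(\theta_Y)$. If $p(\delta)>\mu$, then
\[
A_q(\bfn,\bfm,d)\le\sum_{Y\in V}\frac{p(\theta_Y)-\mu}{p(\delta)-\mu}.
\]
\end{theorem}

The bounds for $d=3$ and $d=4$ tabulated in~\cite{AKR}, and the linear program proposed there for larger $d$, amount to particular choices of $p$, taken from~\cite{ACF,KN,Fio}. The third result concerns \textbf{MSRD codes}, the codes that attain the Singleton bound of~\cite[Theorem~III.2]{BGR}. The value of that bound is recalled in Section~\ref{sec:msrd}.

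\begin{theorem}[see {\cite[Theorem~32]{AKR}}]\label{thm:msrd}
Let $\bfn=(n,1,\dots,1)$ and $\bfm=(m,1,\dots,1)$. If $V$ contains an MSRD code of minimum distance $3$, then $t\le T$, where
\[
T=\begin{cases}
1+q^m & \text{if } n=1,\\[2pt]
(q^{2m}-q^{m+1}-q^m+2q-1)/(q-1) & \text{if } n=2,\\[2pt]
(q^{2m+1}-q^{2m}-q^{m+n}+q^m+q^n+q^2-3q+1)/(q-1)^2 & \text{if } n>2.
\end{cases}
\]
\end{theorem}

\section{Linear Forms on the Sum-Rank-Metric Space}\label{sec:forms}

In this section we introduce an integer-valued function that records how many elements of $\mP$ lie in the kernel of a linear form.

\begin{notation}
Let $V^*$ be the space of linear forms $\varphi\colon V\to\Fq$, and let $\E$ denote the average over its $|V|$ elements. We define functions $e_X$ (for $X\in V$) and $\lambda$ on $V^*$ by
\[
e_X(\varphi)=\begin{cases}q-1&\text{if }\varphi(X)=0,\\-1&\text{otherwise,}\end{cases}
\qquad\qquad
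\lambda=\sum_{S\in\mP}e_S.
\]
\end{notation}

\begin{lemma}\label{lem:indep}
Let $j\ge0$. If $X$ is not in the span of $S_1,\dots,S_j\in V$, then $\E[e_Xe_{S_1}\cdots e_{S_j}]=0$.
\end{lemma}

\begin{proof}
Choose $\psi\in V^*$ that vanishes on $S_1,\dots,S_j$ and has $\psi(X)=1$. On each coset $\varphi+\Fq\psi$, every $e_{S_i}$ is constant, while $e_X$ equals $q-1$ once and $-1$ at the other $q-1$ points. So the product sums to zero on each coset.
\end{proof}

\begin{proposition}\label{prop:moments}
We have $\lambda(0)=\delta$, $\E[\lambda]=0$, and $\E[\lambda^2]=\delta$. Every value of $\lambda$ is congruent to $-t$ modulo $q$.
\end{proposition}

\begin{proof}
The first equality is clear. For distinct $S,S'\in\mP$, Lemma~\ref{lem:indep} gives $\E[e_S]=\E[e_Se_{S'}]=0$, while $\E[e_S^2]=\frac1q(q-1)^2+\frac{q-1}q=q-1$. Summing gives the two averages. Finally, $e_S\equiv-1\pmod q$, so $\lambda\equiv-|\mP|\equiv-t$ by~\eqref{eq:P}.
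\end{proof}

\section{A Counting Bound for Sum-Rank-Metric Codes}\label{sec:count}

We now count the pairs of codewords on which $\varphi$ agrees, giving $\varphi$ the weight $p(\lambda(\varphi))$.

\begin{theorem}\label{thm:count}
Let $\mC\subseteq V$ be a code of minimum distance at least $d$. Let $p$ be a real polynomial of degree at most $d-1$ with $p(\lambda(\varphi))\ge0$ for all nonzero $\varphi\in V^*$. Then
\[
|\mC|\,p(\delta)\le|V|\,\E[p(\lambda)].
\]
\end{theorem}

\begin{proof}
Put $w=\sum_{X,Y\in\mC}e_{X-Y}$. If $\varphi$ takes the value $a\in\Fq$ on exactly $c_a$ codewords, then
\[
w(\varphi)=q\sum_{a\in\Fq}c_a^2-\Bigl(\sum_{a\in\Fq}c_a\Bigr)^2\ge0
\]
by the Cauchy--Schwarz inequality. Also $w(0)=(q-1)|\mC|^2$.

The function $p(\lambda)$ is a linear combination of products $e_{S_1}\cdots e_{S_j}$ with $S_1,\dots,S_j\in\mP$ and $0\le j\le d-1$. The span of $S_1,\dots,S_j$ consists of elements of sum-rank at most $j$, so it contains no difference of distinct codewords. By Lemma~\ref{lem:indep}, only the terms of $w$ with $X=Y$ contribute to $\E[w\,p(\lambda)]$. Therefore
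\[
(q-1)|\mC|\,\E[p(\lambda)]=\E[w\,p(\lambda)]\ge\frac{(q-1)|\mC|^2\,p(\delta)}{|V|},
\]
where the inequality keeps only the term $\varphi=0$. Divide by $(q-1)|\mC|$.
\end{proof}

\section{Explicit Bounds and Comparisons}\label{sec:explicit}

\subsection{The case \texorpdfstring{$d=3$}{d=3}}

For a quadratic polynomial, Proposition~\ref{prop:moments} supplies everything that Theorem~\ref{thm:count} asks for.

\begin{theorem}\label{thm:explicit}
Let $\bfn,\bfm$ be arbitrary with $\dim V\ge2$, and let $r\in\{1,\dots,q\}$ satisfy $r\equiv t\pmod q$. Then
\begin{equation}\label{eq:explicit}
A_q(\bfn,\bfm,3)\le|V|\,\frac{\delta-r(q-r)}{(\delta+r)(\delta+r-q)}.
\end{equation}
\end{theorem}

\begin{proof}
Take $p(x)=(x+r)(x+r-q)$. By Proposition~\ref{prop:moments}, each value of $p(\lambda)$ is a product of two consecutive multiples of $q$, hence nonnegative, and $\E[p(\lambda)]=\delta-r(q-r)$. Since $\mP$ spans $V$, we have $\delta\ge2(q-1)\ge q$, so $p(\delta)>0$. Apply Theorem~\ref{thm:count}.
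\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AKR}]
Here $|V|=q^{mn+t-1}$, $D=(q-1)\delta$, and $r=\varepsilon+1$. Multiply the numerator and the denominator of~\eqref{eq:explicit} by $(q-1)^2$. The result is~\eqref{eq:AKR}, except that the first factor of the denominator is $D+\varepsilon(q-1)+(q-1)$. Replacing its last summand by $1$ cannot decrease the bound.
\end{proof}

For $q>2$ the bound~\eqref{eq:explicit} is thus slightly smaller than~\eqref{eq:AKR}. The summand $1$ appears to be a misprint for $q-1$, as the special cases $n=1$ and $n=2$ displayed in~\cite[Sections~5.1 and~5.2]{AKR} agree exactly with~\eqref{eq:explicit}.

The balls of radius one around the codewords are disjoint, which gives the \textbf{Sphere-Packing bound} $A_q(\bfn,\bfm,3)\le|V|/(\delta+1)$. The comparison with it reduces to one identity.

\begin{corollary}\label{cor:SP}
Let $\dim V\ge2$. The right-hand side of~\eqref{eq:explicit} is at most $|V|/(\delta+1)$, with equality if and only if $t\equiv1\pmod q$.
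\end{corollary}

\begin{proof}
We have $(\delta+r)(\delta+r-q)-(\delta+1)\bigl(\delta-r(q-r)\bigr)=\delta(r-1)(q+1-r)$.
\end{proof}

\subsection{The case of arbitrary \texorpdfstring{$d$}{d}}

To obtain Theorem~\ref{thm:ratio} we compute the values of $\lambda$, which were not needed so far. Every linear form can be written as $\varphi_Y(X)=\sum_i\operatorname{tr}(Y_i^\top X_i)$ for a unique $Y\in V$.

\begin{lemma}\label{lem:values}
For all $Y\in V$ we have $\lambda(\varphi_Y)=\theta_Y$.
\end{lemma}

\begin{proof}
Both sides are sums over the blocks, so we may assume $V=\Fq^{n\times m}$. Then $\varphi_Y(uv^\top)=u^\top Yv$. Below, $u$ and $v$ range over nonzero vectors up to scalars. Fix $u$ and sum $e_{uv^\top}(\varphi_Y)$ over $v$. If $u^\top Y=0$, the sum is $q^m-1$. Otherwise it is $q\,\frac{q^{m-1}-1}{q-1}-\frac{q^m-1}{q-1}=-1$. The first case occurs for $\frac{q^{n-\rk(Y)}-1}{q-1}$ of the $\frac{q^n-1}{q-1}$ choices of $u$, which gives~\eqref{eq:theta}.
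\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Apply Theorem~\ref{thm:count} to the polynomial $p-\mu$, using Lemma~\ref{lem:values}.
\end{proof}

\begin{remark}
The following explains why the two methods give the same numbers. If $\chi$ is a nontrivial additive character of $\Fq$, then $e_X(\varphi)=\sum_{a\ne0}\chi(\varphi(aX))$. Hence the functions $\chi\circ\varphi$ form an eigenbasis of the sum-rank-metric graph, with eigenvalues $\lambda(\varphi)$, and Lemma~\ref{lem:values} also reproves the description of its spectrum in~\cite{AKR}. In these terms, the inequality $w\ge0$ takes the place of the spectral decomposition, and the congruence~\eqref{eq:P} takes the place of the search for the eigenvalues next to $-1$.
\end{remark}

\section{Applications to MSRD Codes}\label{sec:msrd}

In this section $\bfn=(n,1,\dots,1)$ and $\bfm=(m,1,\dots,1)$, so that
\[
\delta=\frac{(q^m-1)(q^n-1)}{q-1}+(q-1)(t-1).
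\]
A code of minimum distance $3$ requires the total number of rows $N=n+t-1$ to be at least $3$. Erasing the first two rows is injective on such a code. This gives the \textbf{Singleton bound} $|\mC|\le|V|/q^s$, where $s=m+1$ if $n=1$ and $s=2m$ if $n\ge2$.

In~\cite{AKR}, Theorem~\ref{thm:msrd} is deduced from the eigenvalue bound by solving a quadratic inequality in $t$ and optimizing over $\varepsilon$. In fact the Sphere-Packing bound is enough.

\begin{proof}[Proof of Theorem~\ref{thm:msrd}]
An MSRD code has $|V|/q^s$ codewords, so the Sphere-Packing bound gives $\delta+1\le q^s$. This inequality is equivalent to
\[
t\le1+\frac{q^s-1}{q-1}-\frac{(q^m-1)(q^n-1)}{(q-1)^2},
\]
and the right-hand side expands to $T$ in each of the three cases.
\end{proof}

The comparisons in~\cite[Theorems~28 and~31]{AKR} follow from the same observation.

\begin{corollary}
Let $n\in\{1,2\}$, $m\ge2$, $d=3$, and $t>T$. Then~\eqref{eq:explicit}, rounded down, is at most the Sphere-Packing, Singleton, Induced Singleton, and Induced Hamming bounds of~\cite{BGR}. The Induced Plotkin and Total Distance bounds do not apply.
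\end{corollary}

\begin{proof}
The condition $t>T$ means $\delta+1>q^s$. By Corollary~\ref{cor:SP}, the bound~\eqref{eq:explicit} is at most $|V|/(\delta+1)<|V|/q^s=q^{N-2}$. The Induced Singleton bound is $q^{m(N-2)}\ge q^{N-2}$. The Induced Hamming bound is the integer part of $q^{mN}/(1+N(q^m-1))\ge q^{2(N-1)}/N\ge q^{N-2}$. The last two bounds require $N(1-q^{-m})<3$ and $N-\sum_iq^{-m_i}<3$, respectively, and both left-hand sides are at least $t/2$. But $T$ equals $1+q^m$ or $1+(q^m-1)(q^m-q)/(q-1)$, so $T\ge5$ and $t\ge6$.
\end{proof}

\end{document}
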